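# A Finite-Sum Proof of the Total Variation Bound for Mixture-Based Uncertainty Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of a discrete-time stochastic system can be approximated by a finite mixture, with one component for each cell of a partition of the state space. Figueiredo, Patane, Lahijanian and Laurenti bounded the Total Variation (TV) error of this scheme and showed that it can be made arbitrarily small. We prove their bound, for any transition kernel and any finite Borel partitions, from the definition of TV and a term-by-term comparison of finite sums. The proof weights each cell by the smaller of its true and approximate probabilities. Under their continuity assumption on the transition density, convergence over a finite horizon then follows by dominated convergence, without compactness, whenever the cells shrink to points. If the cells may be Borel sets chosen for the system, the existence of transition densities alone suffices to reach any accuracy over a finite horizon.

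## I. Introduction

Certifying a stochastic system requires the probabilities of events such as entering an unsafe set. For non-linear dynamics these can rarely be computed exactly, so one needs an approximation with a known error. Figueiredo et al. [1] obtain one by moving the mass of each cell of a partition to a single point before applying the dynamics. Their main theorem [1, Thm. 1] bounds the growth of the TV error in one step, and a companion result [1, Thm. 2] gives convergence. This paper asks how little is needed to prove both.

Error bounds based on partitions appear earlier in [2], and later work treats the Wasserstein distance [3], [4]. The bound of [1] can be viewed as a perturbation estimate for Markov chains, for which three kinds of proof are available. The first inserts a hybrid of the two systems and uses the fact that a Markov kernel does not increase TV. This is the route of [1], [5, Lemma 1] and [6, Prop. 8.54]. The second couples the two chains [5, Lemma 2], [7]. The third, in Abate, Redig and Tkachev [5, Lemma 4], integrates the minimum of two densities on a product space.

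The third argument is the closest to ours. The idea of keeping only the mass common to both systems is already there, and for kernels with jointly measurable densities the inequality in our Theorem 1 can be deduced from that proof. We also use the classical reading of $1-\mathrm{TV}$ as the least total error of a test [8, Ch. 2]. Comparing mixtures through the masses of cells is familiar from density estimation [9].

In this work, we fix an event first and then take minima of cell probabilities. This leaves finitely many numbers to compare, and no auxiliary distribution has to be constructed. The contributions are: i) a proof of [1, Thm. 1] directly from the definitions, ii) a proof of [1, Thm. 2], under the same assumption, that needs neither uniform continuity nor a step-by-step choice of partitions, and iii) the observation that, for kernels with densities, the continuity assumption can be dropped if general Borel cells are allowed.

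## II. Problem Formulation

### A. Notation

All sets are Borel subsets of $\mathbb R^d$. The complement of $A$ is $A^c$, and $r_+=\max\{r,0\}$. A *partition* is a finite family of disjoint non-empty sets, called cells, whose union is $\mathbb R^d$. Densities are taken with respect to Lebesgue measure.

### B. System Description

Consider the system

$$x_{t+1}=g(x_t,\varepsilon_t),\tag{1}$$

where $g:\mathbb R^d\times\mathbb R^q\to\mathbb R^d$ is Borel and the $\varepsilon_t$ are i.i.d. and independent of $x_0$. Let $\mathbb P_t$ be the law of $x_t$, and let the transition kernel $\mathbb T_x$ be the law of $g(x,\varepsilon_0)$. The Chapman–Kolmogorov equation reads

$$\mathbb P_{t+1}(A)=\int \mathbb T_x(A)\,\mathbb P_t(dx).\tag{2}$$

When $\mathbb T_x$ has a density, we call it $p(\cdot\mid x)$. In [1], $g$ is continuous and all distributions have densities. We assume densities only where stated.

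### C. Problem Statement

**Definition 1 (Total Variation).** For probability distributions $\mathbb P$ and $\mathbb Q$, let $\mathrm{TV}(\mathbb P,\mathbb Q)=\sup_A|\mathbb P(A)-\mathbb Q(A)|$.

Replacing $A$ by $A^c$ changes the sign of the difference, so the absolute value can be dropped. The definition therefore says that

$$1-\mathrm{TV}(\mathbb P,\mathbb Q)=\inf_A\big[\mathbb P(A^c)+\mathbb Q(A)\big].\tag{3}$$

If $\mathbb P,\mathbb Q$ have densities $p,q$, then $\int_A(p-q)$ is largest for $A=\{p>q\}$. Since $\int(p-q)=0$, this gives the usual formulas

$$\mathrm{TV}(\mathbb P,\mathbb Q)=\int(p-q)_+=\tfrac12\int|p-q|.\tag{4}$$

**Problem 1 ([1]).** Given a finite horizon $T\ge1$ and a tolerance $\delta>0$, construct finite mixtures $\hat{\mathbb P}_t$ with $\mathrm{TV}(\mathbb P_t,\hat{\mathbb P}_t)\le\delta$ for $1\le t\le T$.

*Approach.* We bound the sum in (3) from below. It splits into non-negative terms, two for each cell, so the two weights of a cell can both be lowered to their minimum. Section III states the results, Section IV compares the argument with existing ones, and Section V contains the proofs.

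## III. Stochastic Approximation Scheme

We recall the scheme of [1]. For each $t\ge0$, choose a partition $\{\mathcal X_t^{(1)},\dots,\mathcal X_t^{(K_t)}\}$ and representative points $x_t^{(k)}\in\mathcal X_t^{(k)}$. Set

$$\hat{\mathbb P}_0=\mathbb P_0,\qquad \hat{\mathbb P}_{t+1}=\sum_{k=1}^{K_t}\hat{\mathbb P}_t\big(\mathcal X_t^{(k)}\big)\,\mathbb T_{x_t^{(k)}}.\tag{5}$$

The error at time $t$ is $e_t=\mathrm{TV}(\mathbb P_t,\hat{\mathbb P}_t)$, so $e_0=0$. The variation of the kernel on a cell is measured by

$$s(x,z)=\mathrm{TV}(\mathbb T_x,\mathbb T_z),\qquad s_t^{(k)}=\sup_{x\in\mathcal X_t^{(k)}}s\big(x,x_t^{(k)}\big)\in[0,1].$$

When densities exist, (4) shows that $s$ is the function of the same name in [1]. We write a supremum where [1] writes a maximum, since it need not be attained.

### A. Total Variation Bounds

**Theorem 1.** *For any partitions and representative points, and every $t\ge0$,*

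$$e_{t+1}\le e_t+\sum_{k=1}^{K_t}s_t^{(k)}\min\Big\{\mathbb P_t\big(\mathcal X_t^{(k)}\big),\ \hat{\mathbb P}_t\big(\mathcal X_t^{(k)}\big)\Big\}.\tag{6}$$

*In particular,*

$$e_{t+1}\le e_t+\sum_{k=1}^{K_t}s_t^{(k)}\,\hat{\mathbb P}_t\big(\mathcal X_t^{(k)}\big).\tag{7}$$

Inequality (7) is [1, Thm. 1]. Summing it over time gives a certificate that does not involve the unknown laws $\mathbb P_1,\mathbb P_2,\dots$:

$$e_t\le\bar e_t:=\sum_{i=0}^{t-1}\sum_{k=1}^{K_i}s_i^{(k)}\,\hat{\mathbb P}_i\big(\mathcal X_i^{(k)}\big).$$

The known formula for the distance between Gaussians with equal covariance [10] turns (7) into [1, Cor. 1].

**Corollary 1.** *Let $g(x,\varepsilon)=f(x)+\varepsilon$ and $\varepsilon_t\sim\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite. Then (6) and (7) hold with*

$$s_t^{(k)}=\operatorname{erf}\Bigg(\sup_{x\in\mathcal X_t^{(k)}}\frac{\big\|\Sigma^{-1/2}\big(f(x)-f(x_t^{(k)})\big)\big\|_2}{2\sqrt2}\Bigg),$$

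*where $\operatorname{erf}(\infty)=1$.*

### B. Convergence Analysis

For convergence we use the other entry of the minimum in (6), because the true law $\mathbb P_t$ stays fixed when the partitions change. Call a sequence of partitions *shrinking* if, for every $x\in\mathbb R^d$, the diameter of the cell containing $x$ tends to zero.

**Example 1.** Divide $[-n,n)^d$ into half-open cubes of side $1/n$, and take its complement as one more cell. These uniform grids form a shrinking sequence.

**Theorem 2.** *Assume that every $\mathbb T_x$ has a density and that, for every $\bar x\in\mathbb R^d$,*

$$\lim_{x\to\bar x}p(y\mid x)=p(y\mid\bar x)\quad\text{for }\mathbb T_{\bar x}\text{-almost every }y.\tag{8}$$

*Fix a finite horizon $T$. For each time $i<T$, take a shrinking sequence of partitions indexed by $n$, with arbitrary representative points, and run (5) with the $n$-th partitions. Then $e_t\to0$ and $\bar e_t\to0$ as $n\to\infty$, for every $t\le T$.*

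Assumption (8) is that of [1, Thm. 2], which asserts that suitable partitions exist. Theorem 2 contains this statement. It also shows that, under (8), any sufficiently fine grid from Example 1, used at all times, solves Problem 1.

The existence statement alone does not require (8).

**Proposition 1.** *Assume that every $\mathbb T_x$ has a density. For every finite $T\ge1$ and $\delta>0$ there is a partition which, used at all times with any representative points, gives $e_t\le\delta$ for all $t\le T$.*

**Remark 1.** The cells in Proposition 1 are Borel sets that depend on the system. They need not be boxes, and we make no claim that their probabilities are easy to compute.

## IV. Comparison with Existing Proofs

The perturbation arguments of Section I apply to (5) once it is viewed as a Markov chain that jumps from any $x\in\mathcal X_t^{(k)}$ according to $\mathbb T_{x_t^{(k)}}$. Table I lists what each needs in order to reach (7).

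| Argument | Auxiliary object | Main tools |
|---|---|---|
| Hybrid, with densities [1] | Exact propagation of the mixture | Triangle inequality, Fubini's theorem twice |
| Hybrid, with events [5, Lemma 1] | Integral of one kernel against the other law | Triangle inequality, extension of TV from events to functions |
| Coupling [5, Lemma 2] | Joint law of both systems | Measurable maximal couplings |
| Overlap [5, Lemma 4] | Two laws on a product space | Joint densities, Fubini's theorem |
| Section V-A | A union of cells | Definition of TV, finite sums |

*Table I: Ingredients of proofs of the one-step bound.*

The second row is the shortest earlier argument we know. It takes as given that $|\int\varphi\,d\mathbb P-\int\varphi\,d\mathbb Q|\le\mathrm{TV}(\mathbb P,\mathbb Q)$ for all measurable $\varphi$ with values in $[0,1]$. That lemma is what carries the old error forward, and it is proved separately, using densities, a Hahn decomposition or integration over level sets. We replace it by evaluating (3) at one set. Since the theorem is elementary, the saving is modest in length and lies mainly in the prerequisites.

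For convergence, the proof in [1] proceeds one time step at a time. It chooses a cube carrying most of the current mixture, which depends on all earlier partitions. It then needs $s$ to be uniformly small on the cells of that cube, which requires compactness. Weighting by the true law removes the successive choices, the truncation estimate and the uniformity. Such weights can also be obtained by repeating the hybrid argument with the two chains exchanged [6, Sec. 8.9]. Here one computation gives both weightings.

## V. Proofs

### A. Proof of Theorem 1

Fix $t$ and abbreviate

$$a_k=\mathbb P_t\big(\mathcal X_t^{(k)}\big),\quad b_k=\hat{\mathbb P}_t\big(\mathcal X_t^{(k)}\big),\quad m_k=\min\{a_k,b_k\},\quad s_k=s_t^{(k)}.$$

Let $B$ be the union of the cells with $b_k<a_k$. By (3),

$$\sum_k m_k=\mathbb P_t(B^c)+\hat{\mathbb P}_t(B)\ge1-e_t.\tag{9}$$

Now fix a set $A$, and put $u_k=\inf_{x\in\mathcal X_t^{(k)}}\mathbb T_x(A^c)$ and $v_k=\mathbb T_{x_t^{(k)}}(A)$. These numbers are non-negative, and $u_k+v_k\ge1-s_k$ by (3). Hence (2), (5) and (9) give

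$$\begin{aligned}\mathbb P_{t+1}(A^c)+\hat{\mathbb P}_{t+1}(A)&\ge\sum_k(a_ku_k+b_kv_k)\\&\ge\sum_km_k(1-s_k)\ \ge\ 1-e_t-\sum_km_ks_k.\end{aligned}$$

The infimum of the left side over $A$ is $1-e_{t+1}$. This proves (6), and (7) follows from $m_k\le b_k$. ∎

### B. Proof of Corollary 1

Let $r=\|\Sigma^{-1/2}(f(x)-f(z))\|_2$. If $r=0$, then $s(x,z)=0$. Otherwise an invertible affine map, which preserves TV, carries $\mathbb T_x$ and $\mathbb T_z$ to $\mathcal N(0,I)$ and $\mathcal N((r,0,\dots,0),I)$. The first density exceeds the second exactly on $\{y_1<r/2\}$. With $\Phi$ the standard normal distribution function, (4) gives

$$s(x,z)=\Phi(r/2)-\Phi(-r/2)=\operatorname{erf}\big(r/(2\sqrt2)\big).$$

Since erf is continuous and increasing on $[0,\infty]$, it commutes with the supremum over a cell. ∎

### C. Proof of Theorem 2

Fix $\bar x$. We begin with Scheffé's argument [11], which is also used in [1]. By (4),

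$$s(\bar x,x)=\int\big(p(y\mid\bar x)-p(y\mid x)\big)_+\,dy.$$

The integrand is at most $p(y\mid\bar x)$, so it vanishes where this density is zero. By (8), it tends to zero as $x\to\bar x$ for Lebesgue-almost every other $y$. Dominated convergence, applied along sequences, gives $s(\bar x,x)\to0$.

For the $n$-th partition at time $i$, let $\sigma_{i,n}:\mathbb R^d\to[0,1]$ be the step function equal to $s_i^{(k)}$ on the $k$-th cell. Let $C_{i,n}$ be the cell containing $\bar x$. Its diameter tends to zero, so the triangle inequality for $s$ gives

$$\sigma_{i,n}(\bar x)\le2\sup_{x\in C_{i,n}}s(\bar x,x)\longrightarrow0.$$

Thus $\sigma_{i,n}\to0$ pointwise. The laws $\mathbb P_i$ do not depend on $n$. Summing (6) over time and applying dominated convergence therefore gives

$$e_t\le\sum_{i=0}^{t-1}\int\sigma_{i,n}\,d\mathbb P_i\longrightarrow0.$$

With Example 1, this already proves [1, Thm. 2].

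For the certificate, use the notation of Section V-A at time $i<T$. Since $0\le s_k\le1$, inequality (9) gives

$$\sum_ks_kb_k\le\sum_ks_km_k+\sum_k(b_k-m_k)\le\int\sigma_{i,n}\,d\mathbb P_i+e_i\longrightarrow0.$$

Summing over $i<t$ shows that $\bar e_t\to0$. ∎

### D. Proof of Proposition 1

We use the standard approximation of a measurable map with separable range by simple maps [12]. Put $\eta=\delta/(3T)$. The densities $p(\cdot\mid x)$ form a subset of the separable metric space $L^1(\mathbb R^d)$, so this subset is itself separable. By (4), there are therefore points $z_1,z_2,\dots$ such that the sets

$$D_j=\{x:s(x,z_j)\le\eta\}$$

cover $\mathbb R^d$.

Each $D_j$ is Borel. Indeed, for any finite Borel measure, every Borel set can be approximated arbitrarily well in measure by members of the countable algebra generated by rational boxes [13, §13, Thm. D]. Applying this to $\mathbb T_x+\mathbb T_{z_j}$ shows that the supremum defining $s(x,z_j)$ may be restricted to that algebra. So $s(\cdot,z_j)$ is a countable supremum of Borel functions.

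Choose $N$ so large that $R=(D_1\cup\dots\cup D_N)^c$ satisfies $\mathbb P_i(R)\le\eta$ for all $i<T$. Take as cells the non-empty sets among $R$ and $D_j\setminus\bigcup_{l<j}D_l$, $j\le N$. Every cell other than $R$ has $s_i^{(k)}\le2\eta$, whatever its representative. By (6), $e_{i+1}\le e_i+2\eta+\mathbb P_i(R)\le e_i+3\eta$ for $i<T$. Hence $e_t\le3\eta T=\delta$ for all $t\le T$. ∎

## VI. Conclusion

The one-step bound of [1] follows from writing $1-\mathrm{TV}$ as an infimum of sums of two probabilities and lowering the two weights of each cell to their minimum. The approximate weights give the certificate. The true weights give finite-horizon convergence for shrinking partitions under the continuity assumption of [1]. The convergence argument gives no rate, which would require quantitative information on the kernel and on the tails of the true laws.

## References

[1] E. Figueiredo, A. Patane, M. Lahijanian, and L. Laurenti, "Uncertainty propagation in stochastic systems via mixture models with error quantification," arXiv:2403.15626, 2024.

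[2] S. Esmaeil Zadeh Soudjani and A. Abate, "Quantitative approximation of the probability distribution of a Markov process by formal abstractions," arXiv:1504.00039, 2015.

[3] E. Figueiredo, S. Adams, P. Mohajerin Esfahani, and L. Laurenti, "Efficient uncertainty propagation with guarantees in Wasserstein distance," arXiv:2506.08689, 2025.

[4] K. Prattis, L. Laurenti, and A. Dabiri, "Stochastic nonlinear model predictive control with Gaussian mixture uncertainty propagation," arXiv:2608.29272, 2026.

[5] A. Abate, F. Redig, and I. Tkachev, "On the effect of perturbation of conditional probabilities in total variation," arXiv:1311.3066, 2013.

[6] Z. Lin, "Mathematical foundations of statistical distances and divergences," arXiv:2612.09398, 2026.

[7] D. Rudolf, A. Smith, and M. Quiroz, "Perturbations of Markov chains," arXiv:2404.10251, 2024.

[8] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

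[9] S. Ghosal and A. van der Vaart, "Posterior convergence rates of Dirichlet mixtures at smooth densities," *Ann. Statist.*, vol. 35, pp. 697–723, 2007.

[10] L. Devroye, A. Mehrabian, and T. Reddad, "The total variation distance between high-dimensional Gaussians with the same mean," arXiv:1810.08693, 2018.

[11] H. Scheffé, "A useful convergence theorem for probability distributions," *Ann. Math. Statist.*, vol. 18, pp. 434–438, 1947.

[12] B. J. Pettis, "On integration in vector spaces," *Trans. Amer. Math. Soc.*, vol. 44, pp. 277–304, 1938.

[13] P. R. Halmos, *Measure Theory*. Van Nostrand, 1950.
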